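\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[2]{\left<#1\right>_{#2}}
\newcommand{\E}{\mathbb E}

\begin{document}

\begin{center}
{\LARGE Binary Full-Span Log-Linear Models:\\
Subexponential Parameter Learning\\[2mm] up to a Sharp Width Threshold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
The full-span log-linear (FSLL) model on $n$ binary variables has $|X|-1=2^n-1$ parameters, and the algorithm proposed for it works on tables of size $|X|$.
We determine when the parameters can be learned in time $|X|^{o(1)}$.
Let the width $\lambda\in[1,n]$ bound the total strength of the interactions that contain any one variable.
We prove that all parameters can be estimated to inverse-polynomial accuracy from independent samples in time $|X|^{o(1)}$ if and only if $\lambda=o(\sqrt{n/\ln n})$.
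Neither the order nor the number of the interactions is restricted.
Above the threshold, $|X|^{o(1)}$ samples are insufficient for any estimator.
For $\lambda\le\sqrt n/\ln^4n$ the time is $2^{O(n/\ln n)}$, the best bound known even for a single unknown interaction.
If each variable occurs in at most $D$ interactions, $2\le D\le n^{O(1)}$, the time is $D^{O(\lambda)}2^{O(n/\ln n)}$, and $D^\lambda/3$ samples are necessary at accuracy $\lambda/(6D)$.
Finally, for an arbitrary true distribution, time $|X|^{1/2+o(1)}$ suffices to construct a distribution whose Kullback--Leibler error is within an inverse polynomial of that of the best FSLL model with $\|\theta\|_1\le|X|^{o(1)}$.

\section{Introduction}
This paper has two aims:
\begin{itemize}
\item To learn binary log-linear models of limited width, with interactions of every order, in far less time than it takes to list the states,
\item To find the width at which this stops being possible.
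\end{itemize}

A Boltzmann machine (Ackley et al., 1985) has interactions between pairs of variables.
The FSLL model of Takabatake and Akaho (2022) has one interaction for every set of variables.
On $X=\{0,1\}^n$ it is
\begin{equation}\label{eq:model}
p_\theta(x)=\frac{e^{l_\theta(x)}}{Z(\theta)},\qquad
l_\theta(x)=\sum_{y\ne0}\theta_y\Phi_y(x),\qquad
\Phi_y(x)=(-1)^{x\cdot y}.
\end{equation}
Their greedy algorithm examines all interactions in $O(|X|\log|X|)$ time per step, so the user need not choose an order in advance.
It also stores four tables of size $|X|$.
They identify the resulting limit of about 25 variables as the main weakness of the model.

The usual way to avoid such tables is to bound the order.
Models of order $t$ and bounded width can be learned in time $n^{O(t)}$ (Klivans and Meka, 2017; see also Hamilton et al., 2017, and Vuffray et al., 2020).
These methods enumerate the possible interactions, and their sample bounds grow at least exponentially with $t$.
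At $t=n$ they gain nothing over the table.
Gaitonde et al.\ (2024) avoid the enumeration by observing Glauber dynamics in place of independent samples.

One special case with unrestricted order is well studied.
A model with a single unknown interaction is the problem of learning parity with noise (Bresler et al., 2014).
Blum et al.\ (2003) solve it in time $2^{O(n/\ln n)}$, and Lyubashevsky (2005) in time $2^{O(n/\ln\ln n)}$ from polynomially many samples.
Both use uniformly distributed inputs, a property that further interactions destroy.
Kalai et al.\ (2008) allow arbitrary inputs, but they return a large predicting circuit, which does not name any interaction.

We show that the whole vector $\theta$ can be recovered in time $2^{O(n/\ln n)}$, to inverse-polynomial accuracy in each entry, for every width up to $\sqrt n/\ln^4n$.
The time remains $|X|^{o(1)}$ for exactly those widths at which $|X|^{o(1)}$ samples determine $\theta$.
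To our knowledge, no $2^{o(n)}$-time estimator was known even at constant width.

The algorithm has two stages.
The first turns samples into differences of $l_\theta$ across small Hamming balls, including points that the model almost never produces.
The second finds the large parameters from those differences without enumerating the interactions.

Section 2 gives the algorithm and its guarantees, and Section 3 the lower bounds.
Section 4 discusses the scope of the results, and Section 5 concludes.
All proofs are in the Appendix.

\section{Full-Span Log-Linear Model without Tables}
We write $\av gp$ for the expectation of $g$ under $p$, $\oplus$ for bitwise addition, $|y|$ for the Hamming weight, and $e_0,\dots,e_{n-1}$ for the unit vectors.
The coefficients of a function $g$ are defined by $g=\sum_yg_y\Phi_y$, and its {\it spectrum} is $\{y:g_y\ne0\}$.
Throughout, $n$ is sufficiently large and $0<\epsilon\le1\le\lambda$.
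The user chooses a number $G\in[256,n]$, which trades samples for time.
Elementary real operations and random draws have unit cost.
Hidden constants are absolute, except for dependence on constants that a statement fixes.

\subsection{Model Distribution}
The {\it width} and the {\it degree} of the model in Eq.\eqref{eq:model} are
$$\max_i\sum_{y:y_i=1}|\theta_y|\qquad\text{and}\qquad
\max_i\#\{y:y_i=1,\ \theta_y\ne0\}.$$
Neither restricts the order $|y|$ of an interaction.
An estimate $\hat\theta$ has {\it accuracy} $\epsilon$ if $|\hat\theta_y-\theta_y|\le\epsilon$ for every $y\ne0$.
It is output as the list of its non-zero entries.

We recover $\theta$ from the functions
\begin{equation}\label{eq:h}
h_i(x)=\frac{l_\theta(x)-l_\theta(x\oplus e_i)}2=\sum_{y:y_i=1}\theta_y\Phi_y(x).
\end{equation}
If the width is at most $\lambda$, then $|h_i|\le\lambda$, and flipping one bit changes $p_\theta$ by a factor of at most $e^{2\lambda}$.

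\subsection{Learning Algorithm}
\begin{algorithm}[h]
\caption{Learning without tables of size $|X|$}\label{alg:learn}
\begin{algorithmic}[1]
\State Set the radius $r$ and the tolerance $\eta$ (Section \ref{sec:search})
\ForAll{non-empty sets $B$ of at most $r+1$ coordinates}
\State Compute $u_B$, using the same data for every $B$ (Section \ref{sec:flat})
\EndFor
\State Draw fresh samples $x^1,\dots,x^J$ and fill the local table of Eq.\eqref{eq:table}
\ForAll{coordinates $i$}
\State Start with the list that contains only the empty string
\For{$k=1,\dots,n$}
\State Extend each string by 0 and by 1; keep those that pass the test for $h_i$
\EndFor
\State Estimate $\theta_y$ for each survivor $y$ whose first non-zero coordinate is $i$
\EndFor
\State\Return these estimates, with all other parameters equal to 0
\end{algorithmic}
\end{algorithm}

The subsections below supply the parts of Algorithm \ref{alg:learn}.

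\subsubsection{Using an Interaction without Finding It}
The numbers $\av{\Phi_y}P$ are the {\it dual parameters} of a distribution $P$.
We cannot afford to compute them all.
For a descent step, however, it is enough to know some bounded function that reveals a bias.

\begin{lemma}\label{lem:weak}
For $0<\beta\le1$ there are a number $\gamma\le\beta/4$ with $1/\gamma\le n^{O(1)}(2/\beta)^{O(G)}$ and an algorithm with the following property.
It reads at most $1/\gamma$ independent pairs $(x,s)$ from any distribution on $X\times\{-1,1\}$ and returns a function $\varphi:X\to[-1,1]$.
If $|\E[s\Phi_y(x)]|\ge\beta$ for some $y$, then with probability at least $\gamma$ this function satisfies $\E[s\varphi(x)]\ge4\gamma$.
Constructing $\varphi$, or evaluating it once, takes time $\gamma^{-O(1)}2^{O(n/\ln G)}$.
\end{lemma}

The lemma combines three known ideas: the elimination of Blum et al.\ (2003) in the distribution-free form of Kalai et al.\ (2008), the sample amplification of Lyubashevsky (2005), and the conversion of a test into a predictor (Vadhan, 2017; Kothari and Livni, 2018).
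Related subexponential tests appear in Kothari et al.\ (2026) for linear systems and in Esfandiari and Hajiaghayi (2026) for halfspaces.

\subsubsection{Flattening the Data on a Block}\label{sec:flat}
Fix a set $B$ of $k\ge1$ coordinates and put $\Lambda=\lambda k$.
A {\it fiber} is a set of $2^k$ points that agree outside $B$.
Let $g^\circ$ be $g$ minus its unweighted average on each fiber.
We maintain a function $u:X\to[-2\Lambda,k\ln2]$, initially 0, and the distribution
$$P_u(x)\propto p_\theta(x)e^{-u(x)}.$$
To sample $P_u$, accept a training sample with probability $e^{-u(x)-2\Lambda}\ge e^{-3\Lambda}$.
If $P_u$ were uniform on each fiber, then $l_\theta-u$ would be constant on each fiber.
This reweighting comes from interaction screening (Vuffray et al., 2016).
Here it acts on a whole block, and $u$ has no prescribed parametric form.

For a tolerance $\eta\in(0,1]$, set $\beta=\eta^2/(192\Lambda^28^k)$ and take $\gamma$ from Lemma \ref{lem:weak}.
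Each round uses fresh samples and forms two kinds of candidates.
\begin{description}
\item[From the data:] For each $i\in B$, apply Lemma \ref{lem:weak} repeatedly to the pairs $(x',\Phi_{e_i}(x))$, where $x\sim P_u$ and $x'$ is $x$ with bit $i$ set to 0. Each output $\varphi$ gives the candidate $\Phi_{e_i}(x)\varphi(x')$.
\item[From the current function:] The candidates are $\pm u^\circ/(3\Lambda)$.
\end{description}
Estimate the $P_u$-mean of each candidate to within $\gamma$.
If a candidate $g$ has estimate at least $3\gamma$, replace $u$ by $u+\gamma g$, clip it to $[-2\Lambda,k\ln2]$, and start a new round.
Otherwise return $u_B=u$.

Let $\omega_B(x)$ be the maximum minus the minimum of $l_\theta-u_B$ on the fiber of $x$.

\begin{lemma}\label{lem:flat}
Suppose that the width is at most $\lambda$. With
$$N=e^{O(\lambda k)}(\lambda2^k/\eta)^{O(G)}n^{O(1)}$$
samples, and with probability at least $1-4^{-n}$, the procedure returns $u_B$ such that $\av{\omega_B}{p_\theta}\le\eta$ and $\omega_B\le6\Lambda$.
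Constructing $u_B$, or evaluating it on a fiber, takes time $N^{O(1)}2^{O(n/\ln G)}$.
\end{lemma}

The factor $e^{O(\lambda k)}$ comes only from rejection sampling.
It does not enter the bias $\beta$ that Lemma \ref{lem:weak} must detect, and so it is not raised to the power $G$.

Now draw $J=O(n(\lambda r/\eta)^2)$ fresh samples $x^1,\dots,x^J$.
For $|z|\le r$, let $B$ consist of $i$ and the non-zero coordinates of $z$.
Let $\tilde h_i(j,z)$ be $(u_B(x^j\oplus z)-u_B(x^j\oplus z\oplus e_i))/2$, rounded to a rational number within $\eta/4$.
With probability at least $0.9$, this {\it local table} satisfies
\begin{equation}\label{eq:table}
\frac1J\sum_{j=1}^J\left|\tilde h_i(j,z)-h_i(x^j\oplus z)\right|\le\eta
\qquad\text{for all $i$ and all $|z|\le r$}.
\end{equation}
The rest of the algorithm is deterministic.

\subsubsection{Filters}
A {\it filter} is a function $f(y)=\sum_za_z\Phi_z(y)$ of the interaction index.
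Its {\it radius} is the largest $|z|$ with $a_z\ne0$, and its {\it weight} is $\sum_z|a_z|$.
Under products, the radius is subadditive and the weight is submultiplicative.
Translation in $y$ changes neither.
A filter acts on a function $g$ by
$$f[g](x)=\sum_yf(y)g_y\Phi_y(x)=\sum_za_zg(x\oplus z).$$
Define
$$\|g\|_{(d)}=\max_{|z|\le d}\frac1J\sum_j|g(x^j\oplus z)|,
\qquad\text{so that}\quad\|g\|_{(d)}\le\sum_y|g_y|.$$
If $f$ has radius at most $r-d$ and weight at most $W$, then substituting $\tilde h_i$ for $h_i$ gives $\|f[h_i]\|_{(d)}$ to within $W\eta$.
We call the result the {\it table value} of this quantity.

Suppose that $\psi$ has radius at most $d$ and weight at most $W$, that $\psi(y)=1$, and that $|\psi|\le\tau$ on the rest of the spectrum of $g$.
Then, for every $x$,
\begin{equation}\label{eq:read}
|\Phi_y(x)\psi[g](x)-g_y|\le\tau\sum_{y'}|g_{y'}|.
\end{equation}
Averaging over $x^1,\dots,x^J$ gives
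\begin{equation}\label{eq:visible}
|g_y|\le W\|g\|_{(d)}+\tau\sum_{y'}|g_{y'}|.
\end{equation}

\begin{lemma}\label{lem:filter}
(a) For each integer $1\le\ell\le n$ there is an explicit filter $\psi$ of radius at most $d=\lceil5\sqrt{n\ell}\rceil$ and weight at most $5^d$, with $\psi(0)=1$ and $|\psi(y)|\le2^{1-\ell}$ for $y\ne0$.

(b) Let $L\subset\{0,1\}^k$ have at most $s$ points, let $b\in L$, and put $d=\lfloor\log_2s\rfloor$. Some filter of radius at most $d$ and weight at most $s^d$ equals 1 at $b$ and 0 on the rest of $L$.
\end{lemma}

Part (a) is the Chebyshev construction of Kahn et al.\ (1996) and Sherstov (2018), with the weight recorded.
Part (b) is the partial identification method of Wigderson and Yehudayoff (2016).

\subsubsection{Searching for the Large Parameters}\label{sec:search}
We grow the indices $y$ one bit at a time, as Kushilevitz and Mansour (1993) do with unrestricted queries.
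Our access is closer to the local queries of Awasthi et al.\ (2013), and terms with a common prefix can cancel on a small ball.
The following tests for a prefix $b\in\{0,1\}^k$ allow for this.

\begin{description}
\item[Arbitrary degree:]
Put $\ell=\lceil\log_2(\lambda/\epsilon)\rceil+4$ and take $d,\psi$ from Lemma \ref{lem:filter}(a). Set
$$W=5^d,\qquad R=\lceil d\ln^2G\rceil,\qquad r=d+R,\qquad\eta=\frac\epsilon{8W},$$
$$f_b(y)=\left(1-\frac{|(y_0,\dots,y_{k-1})\oplus b|}n\right)^R.$$
Keep $b$ if the table value of $\|f_b[h_i]\|_{(d)}$ is at least $2\eta$.
For a survivor $y$, let $\psi_y(y')=\psi(y\oplus y')$, and let $c$ be the table value of $J^{-1}\sum_j\Phi_y(x^j)\psi_y[h_i](x^j)$.
Output $\hat\theta_y=\operatorname{sign}(c)\max(|c|-\epsilon/2,0)$.

\item[Degree at most $D$:]
Set
$$d=\lfloor\log_2(D+1)\rfloor,\qquad W=(D+1)^d,\qquad r=2d,\qquad\eta=\frac\epsilon{2W^2}.$$
Let $\mathcal F_b$ be the set of filters of the first $k$ coordinates that have radius at most $d$, weight at most $W$, and value 1 at $b$.
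Keep $b$ if the table value of $\|f[h_i]\|_{(d)}$ exceeds $W\eta$ for every $f\in\mathcal F_b$.
For a survivor $y$, minimize the table value of $\|f[h_i]-c\Phi_y\|_{(d)}$ over $f\in\mathcal F_y$ and $c\in\mathbb R$, and output $\hat\theta_y=c$.
Both computations are linear programs in the coefficients of $f$.
\end{description}

\subsection{Accuracy and Running Time}
Our main theorem makes no sparsity assumption.

\begin{theorem}\label{thm:dense}
Suppose that $\theta$ has width at most $\lambda$ and that $\lambda/\epsilon\le2^{n/2}$. From
$$N=\exp\left(O\left((\lambda+G)\ln^2G\,\sqrt{n\ln(2\lambda/\epsilon)}\right)\right)$$
independent samples of $p_\theta$, and in time $N^{O(1)}2^{O(n/\ln G)}$, Algorithm \ref{alg:learn} returns the following with probability at least $0.9$: an estimate of accuracy $\epsilon$ that has at most $4n\lambda/\epsilon$ non-zero entries, each lying between 0 and the true value.
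\end{theorem}

For a sparse model a much smaller ball is enough.
No lower bound on the non-zero parameters is needed.

\begin{theorem}\label{thm:sparse}
Suppose that $\theta$ has width at most $\lambda$ and degree at most $D$, where $D\ge2$. From
$$N=D^{O(\lambda+G\ln D)}(\lambda/\epsilon)^{O(G)}n^{O(1)}$$
independent samples of $p_\theta$, and in time $N^{O(1)}2^{O(n/\ln G)}$, Algorithm \ref{alg:learn} returns with probability at least $0.9$ an estimate of accuracy $\epsilon$ that vanishes wherever $\theta$ does.
\end{theorem}

In particular, the set of interactions is recovered exactly if every non-zero $|\theta_y|$ exceeds $\epsilon$.
The two theorems also control the Kullback--Leibler (KL) error.

\begin{corollary}\label{cor:kl}
Fix $c,C>0$, and let $\theta$ have width at most $\lambda$. With probability at least $0.9$, one can find $\hat\theta$ with $KL(p_\theta\|p_{\hat\theta})\le n^{-C}$

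(a) in time $D^{O(\lambda)}2^{O(n/\ln n)}$, if $\lambda\le n$ and the degree is at most $D\in[2,n^C]$;

(b) in time $2^{O(n/\ln n)}$, if $\lambda\le(\frac12-c)\ln n$, whatever the degree.
\end{corollary}

If the width is too large, or the true distribution is arbitrary, Lemma \ref{lem:weak} still halves the exponent of the table size.

\begin{theorem}\label{thm:any}
Let $p$ be any distribution on $X$ and let $A\ge1$.
From independent samples of $p$, in time $2^{n/2+O(n/\ln G)}(2A/\epsilon)^{O(G)}$, one can construct a distribution $q$ such that, with probability at least $0.9$,
$$KL(p\|q)\le\min_{\|\theta\|_1\le A}KL(p\|p_\theta)+\epsilon.$$
Evaluating $q(x)$ or sampling $q$ obeys the same time bound.
If $A/\epsilon=|X|^{o(1)}$, a slowly growing $G$ makes this bound $|X|^{1/2+o(1)}$.
\end{theorem}

\section{Lower Bounds}
Exponential dependence on the width is already necessary for pairwise models (Santhanam and Wainwright, 2012).
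Higher-order terms multiply that exponent by the radii of Lemma \ref{lem:filter}.

\begin{theorem}\label{thm:lower}
Consider an estimator, with unlimited computing time, that attains accuracy $\epsilon$ with probability at least $2/3$ from $N$ samples.

(a) If it does so for all models of width at most $\lambda$, where $\lambda\ge4\ln n$ and $12\le\lambda/\epsilon\le2^n$, then $N\ge\exp(\Omega(\lambda\sqrt{n\ln(\lambda/\epsilon)}))$.

(b) If it does so for all models of width at most $\lambda$ and degree at most $D$, where $2\le D\le2^{n-1}$ and $\epsilon\le\lambda/(6D)$, then $N\ge D^\lambda/3$.
\end{theorem}

\begin{corollary}\label{cor:threshold}
Fix $C>0$, and let $n^{-C}\le\epsilon\le1\le\lambda\le n$.
For estimating all models of width at most $\lambda$ to accuracy $\epsilon$, the following are equivalent:
\begin{enumerate}
\item Time $|X|^{o(1)}$ suffices.
\item $|X|^{o(1)}$ samples suffice.
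\item $\lambda=o(\sqrt{n/\ln n})$.
\end{enumerate}
If the degree is also bounded by $D$, where $2\le D\le\lambda/(6\epsilon)$, the same equivalence holds with $\lambda\ln D=o(n)$ as the third condition.
\end{corollary}

Table \ref{tab} lists four choices of $G$ in Theorems \ref{thm:dense} and \ref{thm:sparse}.
In the first row $\kappa>0$ is any constant, and by Theorem \ref{thm:lower}(a) the sample size is polynomial in the smallest possible one.

\begin{table}[h]\centering\small
\caption{Upper bounds, with $\epsilon=n^{-C}$ and $\lambda\le n$ in the first three rows}\label{tab}
\begin{tabular}{|l|c|c|c|}\hline
Models&$G$&Samples $N$&Time\\\hline
$\lambda\ge4\ln n$&constant&$e^{O(\lambda\sqrt{n\ln n})}$&$N^{O(1)}|X|^\kappa$\\
$\lambda\le\sqrt n/\ln^4n$&$n^{1/4}$&$2^{o(n/\ln n)}$&$2^{O(n/\ln n)}$\\
$2\le D\le n^C$&$\sqrt n$&$D^{O(\lambda)}2^{O(\sqrt n\ln^2n)}$&$D^{O(\lambda)}2^{O(n/\ln n)}$\\
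$D,\lambda,\epsilon$ constant&$\ln n$&$n^{O(1)}$&$2^{O(n/\ln\ln n)}$\\\hline
\end{tabular}
\end{table}

Every class in the table contains the models with one interaction of constant strength.
For small $\epsilon$, time $2^{o(n/\ln n)}$ would therefore improve on Blum et al.\ (2003), and time $2^{o(n/\ln\ln n)}$ with polynomially many samples would improve on Lyubashevsky (2005).
This is a reduction, not an unconditional lower bound on time.

\section{Discussion}
The main limitation is that the results are asymptotic.
The constants are far too large for the algorithm to compete with the table method at 25 variables.
It also takes $\lambda$, and possibly $D$, as input, whereas the table method requires no such bounds.
Algorithm \ref{alg:learn} returns parameters but not $Z(\theta)$.
Theorem \ref{thm:any} returns a normalized distribution but not a short parameter list.

The first gain is that unrestricted order does not force a cost of $|X|^{\Omega(1)}$.
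For the classes in Corollary \ref{cor:threshold}, that much time is needed only when that many samples are needed.

The second gain is that no mixing, correlation decay or incoherence condition is used.
Theorem \ref{thm:dense} covers strongly coupled models with many separated modes, and models in which all $2^n-1$ parameters are non-zero.

The threshold concerns parameters.
The pairs of models that prove Theorem \ref{thm:lower} are almost identical as distributions, so they give no lower bound for learning in KL divergence.
We also do not claim that the sample bound of Theorem \ref{thm:dense} is tight for $\lambda<4\ln n$.

\section{Conclusion and Extension}
The parameters of a binary FSLL model of width $\lambda\le n$ can be learned to inverse-polynomial accuracy in time $|X|^{o(1)}$ exactly when $\lambda=o(\sqrt{n/\ln n})$.
Two facts lie behind the upper bound:
\begin{itemize}
\item Differences of $l_\theta$ on a small ball can be learned before any interaction is known.
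\item A ball slightly larger than the one that determines the large parameters also allows a subexponential search for them.
\end{itemize}

Two extensions remain open:
\begin{itemize}
\item Reducing the exponent $1/2$ in Theorem \ref{thm:any},
\item Treating alphabets whose size is not a power of two.
\end{itemize}

\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:weak}}
Put $\rho=\beta/2$, and let $w$ be the least positive integer with $\rho^{wG}\le4^{-n}$. Set
$$\sigma=\rho^w,\quad M=\lceil2w\rho^{-G}\rceil,\quad
k=\lfloor\tfrac12\log_2G\rfloor,\quad t=\sigma^{2^k},\quad\gamma=\frac1{10M}.$$
Then $w\le n$ and $\sigma\ge\rho4^{-n/G}$, so $1/t\le\rho^{-\sqrt G}4^{n/\sqrt G}$.
We construct a test that separates $M$ true pairs from $M$ randomly labeled ones, and then turn it into $\varphi$.

\paragraph{The statistic.}
Fix the $M$ pairs.
Choose $w$ of them independently and uniformly.
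Let $V_0$ be the sum of their points and $U_0$ the product of their labels.

Divide the coordinates into $k$ blocks, each with at most $L=2^{\lceil n/k\rceil}$ values, and put $m=\lceil2^{k+1}L/t\rceil$.
For $j=1,\dots,k$, build a dictionary as follows.
With the earlier dictionaries fixed, draw $m$ independent copies of $(V_{j-1},U_{j-1})$.
For each value $v$ of block $j$, store the first copy that has this value.
If there is none, store $v$ padded with zeros, with label 0.
For a fresh $(V_{j-1},U_{j-1})$, look up the entry $(V',U')$ that agrees with it on block $j$, and define
$$(V_j,U_j)=(V_{j-1}\oplus V',\ U_{j-1}U').$$
The first $j$ blocks of $V_j$ vanish, so $V_k=0$.
The test averages $O(t^{-2})$ independent copies of $U_k$, each with new dictionaries, and accepts if the average is at least $t/4$.
The average is within $t/10$ of $\E U_k$ with probability at least $0.99$.

\paragraph{True labels.}
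By Hoeffding's inequality, with probability at least $0.99$ the empirical mean of $s\Phi_y(x)$ has absolute value at least $\rho$.
Fix such data.
Let $c_j$ be the mean of $U_j\Phi_y(V_j)$ given the first $j$ dictionaries, so that $|c_0|\ge\sigma$.
Given the first $j-1$ dictionaries, let $\pi_v$ be the probability that block $j$ of $V_{j-1}$ is $v$, and let $\mu_v$ be the mean of $U_{j-1}\Phi_y(V_{j-1})$ conditional on that event.
A copy stored under $v$ has this same conditional law.
The conditional expectation of $c_j$ is therefore
$$\sum_v\pi_v\mu_v^2\left(1-(1-\pi_v)^m\right)\ge c_{j-1}^2-\frac Lm,$$
by Jensen's inequality and $\pi(1-\pi)^m\le1/m$.
If $a\in[0,1]$, $e\ge0$ and $c\ge a-e$, then $c^2\ge2ac-a^2\ge a^2-2e$.
Induction now gives $\E c_j\ge\sigma^{2^j}-(2^j-1)L/m$ for $j\ge1$.
Hence $\E U_k=\E c_k\ge t/2$, and the test accepts with overall probability at least $0.98$.

\paragraph{Random labels.}
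Fix any $M$ points and give them independent fair labels.
For given labels put $g(v)=\E[U_0\mathbf 1(V_0=v)]$.
A product of $2w$ labels has mean zero unless their indices can be split into equal pairs.
There are at most $(2w)^w$ pairings, so
$$\E\sum_vg(v)^2\le(2w/M)^w\le\sigma^G.$$
By the Cauchy--Schwarz inequality and $2^n\le\sigma^{-G/2}$,
$$\E\sum_v|g(v)|\le\sigma^{G/4}\le2^{-48}t,$$
where the last step uses $\sigma\le1/2$ and $G/4-\sqrt G\ge48$.
Thus $\sum_v|g(v)|\le t/8$ with probability at least $0.99$.
Given the dictionaries, $U_k$ is $U_0$ times a function of $V_0$ bounded by 1.
Hence $|\E U_k|\le\sum_v|g(v)|$, and the test accepts with overall probability at most $0.02$.

\paragraph{The predictor.}
Let $a_j$ be the acceptance probability when the first $j$ labels are true and the others are random.
Then $a_M-a_0\ge1/2$.
Choose $j\in\{1,\dots,M\}$ uniformly.
Fix true pairs before position $j$, randomly labeled pairs after it, and all random choices of the test.
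Let $T(x,s)\in\{0,1\}$ be the outcome with $(x,s)$ in position $j$, and put
$$\varphi(x)=\frac{T(x,1)-T(x,-1)}2.$$
The difference between $T(x,s)$ and its average over $s$ is $s\varphi(x)$.
So the correlation $\E[s\varphi(x)]$, averaged over the construction, equals $M^{-1}\sum_j(a_j-a_{j-1})\ge5\gamma$.
It never exceeds 1, and it is therefore at least $4\gamma$ with probability at least $\gamma$.
Evaluating $\varphi$ means running the test twice, in time polynomial in $n,M,L$ and $1/t$.
\qed

\subsection*{Proof of Lemma \ref{lem:flat}}
Write $p=p_\theta$.
Let $\nu$ give each fiber the same mass as $p$ and be uniform on it.
Put $F=\ln(p/\nu)$.
Two values of $p$ in a fiber differ by a factor of at most $e^{2\Lambda}$, so $F$ takes values in $[-2\Lambda,k\ln2]$.
This interval has length at most $3\Lambda$.
Also, $F-l_\theta$ is constant on fibers, which gives $\omega_B\le6\Lambda$ and
\begin{equation}\label{eq:F}
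F^\circ=\sum_{y\text{ meets }B}\theta_y\Phi_y,\qquad
\sum_{y\text{ meets }B}|\theta_y|\le\Lambda.
\end{equation}
For now assume that every mean is estimated to within $\gamma$.
Assume also that, whenever the hypothesis of Lemma \ref{lem:weak} holds, one of its repetitions succeeds.

\paragraph{Number of rounds.}
Define
$$\Delta=F-u,\qquad C_u=\av{e^\Delta}\nu,\qquad\Psi(u)=\av{e^\Delta-\Delta}\nu.$$
Then $P_u=\nu e^\Delta/C_u$ and $C_u=\av{e^{-u}}p\ge2^{-k}$.
Moreover $\Psi\ge1$ and $\Psi(0)\le1+2\Lambda$.
An accepted candidate $g$ has $|g|\le1$, $\av g\nu=0$ and $\av g{P_u}\ge2\gamma$.
Since $e^{-s}\le1-s+s^2$ for $|s|\le1$,
$$\Psi(u+\gamma g)-\Psi(u)=C_u\av{e^{-\gamma g}-1}{P_u}\le-2^{-k}\gamma^2.$$
Clipping moves $\Delta$ toward 0 at every point and cannot increase $\Psi$.
There are thus at most $2^{k+1}\Lambda/\gamma^2$ updates.
The inequality $e^s\ge2s$ also gives $C_u\le2\Psi(u)\le6\Lambda$ throughout.

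\paragraph{The last round.}
Every candidate now has mean below $4\gamma\le\beta$.
Hence $|\av{u^\circ}{P_u}|\le3\Lambda\beta$.
If $y_i=1$ for some $i\in B$, then $\Phi_y(x)=\Phi_{e_i}(x)\Phi_y(x')$, so our assumption on Lemma \ref{lem:weak} forces $|\av{\Phi_y}{P_u}|<\beta$.
With Eq.\eqref{eq:F},
\begin{equation}\label{eq:cov}
\av{e^\Delta\Delta^\circ}\nu=C_u\av{F^\circ-u^\circ}{P_u}\le24\Lambda^2\beta.
\end{equation}
On one fiber, the average of $e^\Delta\Delta^\circ$ equals
$$\frac1{2\cdot4^k}\sum_{x,\tilde x}
\left(e^{\Delta(x)}-e^{\Delta(\tilde x)}\right)\left(\Delta(x)-\Delta(\tilde x)\right).$$
Every term is non-negative.
The fiber average of $e^F$ is 1 and $u\le k\ln2$, so the maximum of $e^\Delta$ on the fiber is at least $2^{-k}$.
Keeping only the two terms that pair a maximum with a minimum bounds the expression below by $8^{-k}\omega_B(1-e^{-\omega_B})$.
If $\omega\ge\eta/2$, then $1-e^{-\omega}\ge\eta/4$.
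Equation \eqref{eq:cov} therefore gives
$$\av{\omega_B}p=\av{\omega_B}\nu
\le\frac\eta2+\frac4\eta\cdot8^k\cdot24\Lambda^2\beta=\eta.$$

\paragraph{Cost.}
Polynomially many repetitions and draws from $P_u$, in terms of $n,\Lambda,2^k$ and $1/\gamma$, make our two assumptions hold in all rounds except with probability $4^{-n}/2$.
Each draw takes at most $e^{3\Lambda}$ training samples in expectation.
By a binomial tail bound, a budget of the stated size is exceeded with probability at most $4^{-n}/2$.
We abort if the budget or the bound on the number of rounds is exceeded.
To evaluate $u$ at a point, replay the updates on the whole fiber of that point.
This supplies $u^\circ$ at every step without recursion, and needs at most $2^k$ predictor evaluations per update.
\qed

\subsection*{Derivation of Eq.\eqref{eq:table}}
There are at most $2^n$ sets $B$.
By a union bound, which permits shared data, Lemma \ref{lem:flat} succeeds for all of them except with probability $2^{-n}$.
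Hoeffding's inequality and a second union bound give $J^{-1}\sum_j\omega_B(x^j)\le3\eta/2$ for all $B$, except with probability $0.05$.
By Eq.\eqref{eq:h}, the error in $\tilde h_i(j,z)$ is at most $\omega_B(x^j)/2+\eta/4$.
This proves Eq.\eqref{eq:table}.

The number of sets $B$, and the number of shifts $z$, is at most
\begin{equation}\label{eq:ball}
\sum_{j\le r+1}\binom nj\le G^{r+1}(1+1/G)^n\le G^{r+1}e^{n/G}.
\end{equation}
Consequently the table is built from
\begin{equation}\label{eq:N}
N=e^{O(\lambda r)}(\lambda2^r/\eta)^{O(G)}n^{O(1)}
\end{equation}
samples in time $N^{O(1)}2^{O(n/\ln G)}$.

\subsection*{Proof of Lemma \ref{lem:filter}}
(a) Let $T_k$ be the Chebyshev polynomial of degree $k$. For $1\le j\le\ell$ put
$$k_j=\lceil\sqrt{n/j}\rceil,\qquad
c_j=\frac{1-\cos(\pi/(2k_j))}j\le\frac{\pi^2}{8k_j^2j}\le\frac2n.$$
With $k=\lceil\sqrt{n\ell}\rceil$, define
$$\psi(y)=\frac{T_k(1+(\ell-|y|)/n)}{T_k(1+\ell/n)}\prod_{j=1}^\ell T_{k_j}(1-c_j|y|).$$
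Then $\psi(0)=1$.
The $j$-th factor of the product vanishes at $|y|=j$ and is bounded by 1 everywhere.
For $|y|>\ell$ the numerator is bounded by 1, while
$$T_k(1+\ell/n)\ge\tfrac12\left(1+\sqrt{\ell/n}\right)^k\ge2^{k\sqrt{\ell/n}-1}\ge2^{\ell-1}.$$
The total degree is $k+\sum_jk_j\le2\sqrt{n\ell}+(2\sqrt{n\ell}+\ell)\le d$.
Since $|y|=n/2-\frac12\sum_i\Phi_{e_i}(y)$, each argument is a filter of radius at most 1 and weight at most 2.
The recurrence $T_{a+1}(s)=2sT_a(s)-T_{a-1}(s)$ shows that $T_a$ of such a filter has weight at most $5^a$.

(b) The indicator of a subcube that fixes $c$ coordinates has radius $c$ and weight 1.
We prove the following by downward induction on $c$.
If a subcube $Q$ fixes $c$ coordinates, contains $b\in L$, and has $|L\cap Q|\le s2^{-c}$, then on $L$ the indicator $\mathbf 1_b$ is a signed sum of at most $s^{d-c}$ indicators of subcubes, each fixing at most $d$ coordinates.
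The case $c=0$ is the claim.

Necessarily $c\le d$. If $c=d$, then $L\cap Q=\{b\}$ and $\mathbf 1_Q$ suffices.
Let $c<d$.
If at most half of $L\cap Q$ agrees with $b$ in some coordinate, fix that coordinate and apply induction.
Otherwise $b$ agrees with a strict majority in every coordinate.
Each other $b'\in L\cap Q$ is then in the minority in some coordinate, and fixing that coordinate lets us apply induction to $b'$.
The identity $\mathbf 1_b=\mathbf 1_Q-\sum_{b'}\mathbf 1_{b'}$ on $L$ gives at most $1+(s-1)s^{d-c-1}\le s^{d-c}$ terms.
\qed

\subsection*{Proof of Theorem \ref{thm:dense}}
Assume Eq.\eqref{eq:table} and fix $i$.
The hypothesis gives $\ell\le n$, and $\tau=2^{1-\ell}$ satisfies $\tau\lambda\le\epsilon/8$.
The base of the power that defines $f_b$ is
$$\frac1n\left(n-k+\sum_{j<k}\frac{1+(-1)^{b_j}\Phi_{e_j}(y)}2\right).$$
So $f_b$ has radius at most $R$, weight at most 1, and values in $[0,1]$.
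The table value in the test has error at most $\eta$.

\paragraph{Large parameters survive.}
Suppose that $y_i=1$, that $|\theta_y|\ge\epsilon/2$, and that $b$ is a prefix of $y$.
The function $f_b[h_i]$ has coefficient $\theta_y$ at $y$, and its absolute coefficients sum to at most $\lambda$.
Equation \eqref{eq:visible} with $\psi_y$ gives
$$\|f_b[h_i]\|_{(d)}\ge\frac{\epsilon/2-\epsilon/8}W=3\eta.$$
Thus $b$ is kept.

\paragraph{Few prefixes survive.}
A kept $b$ satisfies $\sum_{y:y_i=1}|\theta_y|f_b(y)\ge\|f_b[h_i]\|_{(d)}\ge\eta$.
Put $m=1+(n/R)\ln G$. For every $y$,
$$\sum_{b\in\{0,1\}^k}f_b(y)^m\le\left(1+e^{-Rm/n}\right)^k\le e^{n/G}.$$
The numbers $|\theta_y|/\lambda$ with $y_i=1$ sum to at most 1.
If $K$ prefixes of length $k$ are kept, Jensen's inequality gives
$$K\left(\frac\eta\lambda\right)^m
\le\sum_b\sum_{y:y_i=1}\frac{|\theta_y|}\lambda f_b(y)^m\le e^{n/G}.$$
Since $\ell\le d/5$, we have $\ln(\lambda/\eta)\le\ell+d\ln5\le2d$. Therefore
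\begin{equation}\label{eq:K}
K\le\exp\left(2d+\frac{2n}{\ln G}+\frac nG\right).
\end{equation}

\paragraph{Values and cost.}
For a survivor $y$, Eq.\eqref{eq:read} gives $|c-\theta_y|\le W\eta+\tau\lambda\le\epsilon/4$.
Hence $\hat\theta_y$ lies between 0 and $\theta_y$, has error at most $3\epsilon/4$, and vanishes unless $|\theta_y|>\epsilon/4$.
As $\|\theta\|_1\le n\lambda$, at most $4n\lambda/\epsilon$ entries are non-zero.
An index that does not survive has $|\theta_y|<\epsilon/2$.

Substituting $r=O(d\ln^2G)$ and $\lambda/\eta\le e^{2d}$ in Eq.\eqref{eq:N} gives the sample bound.
The search takes time polynomial in $N$ and the bounds in Eqs.\eqref{eq:ball} and \eqref{eq:K}.
We abort if Eq.\eqref{eq:K} is violated, so the time bound always holds.
\qed

\subsection*{Proof of Theorem \ref{thm:sparse}}
Assume Eq.\eqref{eq:table}, and let $S$ be the spectrum of $h_i$, so that $|S|\le D$.
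By Lemma \ref{lem:filter}(b) and Eq.\eqref{eq:visible} with $\tau=0$, every $g$ with spectrum in $S$ satisfies
\begin{equation}\label{eq:sparse}
\max_y|g_y|\le W\|g\|_{(d)}.
\end{equation}

Suppose that $b\in\{0,1\}^k$ is not a prefix of any member of $S$.
Apply Lemma \ref{lem:filter}(b) to the set formed by $b$ and the length-$k$ prefixes of $S$.
This gives $f\in\mathcal F_b$ with $f[h_i]=0$.
Its table value is at most $W\eta$, so $b$ is discarded.
Thus at most $D$ prefixes of each length are kept, and all survivors lie in $S$.

Suppose that $b$ is a prefix of $y\in S$ with $|\theta_y|>\epsilon$.
For every $f\in\mathcal F_b$, the coefficient of $f[h_i]$ at $y$ is $\theta_y$.
By Eq.\eqref{eq:sparse}, $\|f[h_i]\|_{(d)}>\epsilon/W=2W\eta$, so $b$ is kept.

For a survivor $y$, the filter that isolates $y$ in $S$, together with $c=\theta_y$, has table value at most $W\eta$.
The minimizer therefore has $\|f[h_i]-c\Phi_y\|_{(d)}\le2W\eta$.
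Equation \eqref{eq:sparse} gives $|c-\theta_y|\le2W^2\eta=\epsilon$.

The sample bound is Eq.\eqref{eq:N} with $r=O(\ln D)$ and $W=D^{O(\ln D)}$.
There are $O(n^2D)$ linear programs, each of size polynomial in $N$ and the bound in Eq.\eqref{eq:ball}.
\qed

\subsection*{Proof of Corollary \ref{cor:kl}}
Adding the reverse divergence gives
\begin{equation}\label{eq:J}
KL(p_\theta\|p_{\hat\theta})\le
\sum_y(\theta_y-\hat\theta_y)\left(\av{\Phi_y}{p_\theta}-\av{\Phi_y}{p_{\hat\theta}}\right).
\end{equation}

(a) For the estimate of Theorem \ref{thm:sparse}, this is at most $2nD\epsilon$.
Take $\epsilon=n^{-C}/(2nD)$ and $G=\sqrt n$.

(b) We use the summation argument of Santha and Vazirani (1986).
The even integer $m=2\lceil e^{2\lambda}\ln n\rceil$ satisfies $(\tanh\lambda)^m\le1/n$.
In a model $p$ of width at most $\lambda$, the mean of $(-1)^{x_i}$ given the earlier bits has absolute value at most $\tanh\lambda$.
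Take $m$ independent samples.
Given all their earlier bits, their $i$-th bits sum to 0 with probability at most $(1+1/n)/2$. Hence
$$\sum_y\av{\Phi_y}p^m=2^n\Pr(x^1\oplus\dots\oplus x^m=0)\le e.$$
The estimate of Theorem \ref{thm:dense} has width at most $\lambda$ and satisfies $\|\theta-\hat\theta\|_1\le n\lambda$.
H\"older's inequality bounds Eq.\eqref{eq:J} by $2e^{1/m}(n\lambda)^{1-1/m}\epsilon^{1/m}\le4n\lambda\epsilon^{1/m}$.
Take $\epsilon=(4\lambda n^{C+1})^{-m}$ and $G=n^{c/2}$.
Then $\ln(2\lambda/\epsilon)=O(n^{1-2c}\ln^2n)$, and $\ln N=O(n^{1-c/2}\ln^3n)=o(n/\ln n)$.
\qed

\subsection*{Proof of Theorem \ref{thm:any}}
Let $B$ consist of $\lfloor n/2\rfloor$ coordinates.
For a function $u$, let $q_u$ give each fiber the same mass as $p$ and be proportional to $e^u$ on it.
One sample of $p$ and $2^{|B|}$ evaluations of $u$ yield a sample of $q_u$.
Put
$$K(u)=KL(p\|q_u),\qquad\delta_u(g)=\av gp-\av g{q_u}.$$
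The function $K$ is convex, its derivative in the direction $g$ is $-\delta_u(g)$, and $K(0)\le n/2$.
For $|g|\le1$, Hoeffding's lemma on each fiber gives
\begin{equation}\label{eq:descent}
K(u+sg)\le K(u)-s\delta_u(g)+s^2/2.
\end{equation}

Take $\gamma$ from Lemma \ref{lem:weak} with $\beta=\epsilon/(8A)$, and put $U=n/\gamma$.
Start from $u=0$ and use two kinds of candidates.
The first kind has step size $s=\gamma$.
It comes from repeated applications of Lemma \ref{lem:weak} to a fair mixture of $p$, labeled $1$, and $q_u$, labeled $-1$.
The correlation of any $g$ with this label is $\delta_u(g)/2$.
The second kind is $g=-u/U$, with $s=\epsilon/(16U)$.
Estimate each $\delta_u(g)$ to within its $s$.
If some estimate is at least $2s$, move to $u+sg$. Otherwise stop.

By Eq.\eqref{eq:descent}, each move lowers $K$ by at least $s^2/2$.
So there are at most $n/\gamma^2$ moves of the first kind.
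Moves of the second kind only shrink $u$, and hence $|u|\le U$ throughout.
The number of rounds is polynomial in $n,1/\gamma,1/\epsilon$.
So is the number of draws needed for all estimates and repetitions to succeed with probability $0.95$.

At the end, $|\delta_u(\Phi_y)|<2\beta$ for all $y$, and $-\delta_u(u)<3\epsilon/16$.
For $\|\theta\|_1\le A$, convexity and the chain rule for KL divergence give
$$K(u)\le K(l_\theta)+\delta_u(l_\theta-u)\le KL(p\|p_\theta)+\epsilon/2.$$

It remains to estimate the masses $p_v$ of the $L=2^{\lceil n/2\rceil}$ fibers.
From $M=\lceil100L/\epsilon\rceil$ samples with counts $M_v$, use $(M_v+1)/(M+L)$.
Since $\E[1/(M_v+1)]\le1/((M+1)p_v)$, Jensen's inequality bounds the expected KL error by $\ln\frac{M+L}{M+1}\le\epsilon/100$.
The error is thus at most $\epsilon/2$ with probability at least $0.98$.
Let $q$ have these masses and be proportional to $e^u$ on each fiber.
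The chain rule completes the proof.
\qed

\subsection*{Proof of Theorem \ref{thm:lower}}
Let $l^0=\frac\lambda2\sum_i\Phi_{e_i}$ and $p^0\propto e^{l^0}$.
Under $p^0$ the bits are independent, and each equals 1 with probability at most $e^{-\lambda}$.
Let $p^1\propto e^{l^0+g}$, where $g$ vanishes outside a set $E\ne X$.
The constant coefficient of $g$ does not affect $p^1$ and is discarded from its parameters.
The two models have the same conditional law outside $E$.
Their total variation distance is therefore at most
\begin{equation}\label{eq:tv}
\max(p^0(E),p^1(E))\le e^{\max g}p^0(E).
\end{equation}
If some parameter differs by more than $2\epsilon$, the estimator distinguishes the models.
Then $N$ times the bound in Eq.\eqref{eq:tv} is at least $1/3$.

(a) We use the following result (Buhrman et al., 1999; de Wolf, 2008).
For $2^{-n}\le\tau\le1/3$, the least degree $k$ of a real polynomial that approximates the indicator $\mathbf 1_0$ to within $\tau$ on all of $\{0,1\}^n$ is $\Theta(\sqrt{n\ln(1/\tau)})$.

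Take $\tau=4\epsilon/\lambda$.
By linear programming duality there is a vector $(c_y)$ with $\sum_y|c_y|=1$ and $c_0>\tau$ that is orthogonal to every polynomial in $y$ of degree below $k$.
Define
$$g=\frac\lambda2\Phi_{e_0}\sum_yc_y\Phi_y.$$
As a polynomial in $y$, $\Phi_y(x)$ has degree $|x|$.
So $g$ vanishes outside $E=\{x:|x|\ge k\}$.
Both models have width at most $\lambda$, and their parameters at $e_0$ differ by $\lambda c_0/2>2\epsilon$.
Since $k\ge1$ and $\lambda\ge4\ln n$, Eq.\eqref{eq:tv} is at most
$$e^{\lambda/2}(ne^{-\lambda})^k\le e^{-\lambda k/4}.$$

(b) Put $k=\lfloor\log_2D\rfloor+1$ and $g=-3\epsilon\prod_{i<k}(1-\Phi_{e_i})$.
The second model has degree $2^{k-1}\le D$ and width at most $\lambda/2+3\epsilon D\le\lambda$.
Some parameters of the two models differ by $3\epsilon$.
We have $g\le0$, and $g$ vanishes unless the first $k$ bits all equal 1.
So Eq.\eqref{eq:tv} is at most $e^{-\lambda k}\le D^{-\lambda}$.
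\qed

\subsection*{Proof of Corollary \ref{cor:threshold}}
Condition 1 implies condition 2, because samples must be read.
If condition 3 fails, then $\lambda\ge c\sqrt{n/\ln n}$ for some $c>0$ and infinitely many $n$.
For these $n$, Theorem \ref{thm:lower}(a) requires $2^{\Omega(n)}$ samples.
If condition 3 holds, let $G\to\infty$ so slowly that $G\ln^2G\cdot\lambda\sqrt{n\ln n}=o(n)$, and apply Theorem \ref{thm:dense}.
In the case of degree at most $D$, we have $D\le n^{C+1}$.
Use Theorem \ref{thm:lower}(b), and Theorem \ref{thm:sparse} with $G=\sqrt n$.
\qed

\section*{References}
\begin{description}\small
\item Ackley, D. H., Hinton, G. E., and Sejnowski, T. J. (1985). A learning algorithm for Boltzmann machines. {\it Cognitive Science}, 9(1).
\item Awasthi, P., Feldman, V., and Kanade, V. (2013). Learning using local membership queries. {\it COLT}.
\item Blum, A., Kalai, A., and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. {\it Journal of the ACM}, 50(4).
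\item Bresler, G., Gamarnik, D., and Shah, D. (2014). Structure learning of antiferromagnetic Ising models. {\it NIPS}.
\item Buhrman, H., Cleve, R., de Wolf, R., and Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms. {\it FOCS}.
\item de Wolf, R. (2008). A note on quantum algorithms and the minimal degree of $\epsilon$-error polynomials for symmetric functions. {\it Quantum Information and Computation}, 8(10).
\item Esfandiari, H. and Hajiaghayi, M. (2026). Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369.
\item Gaitonde, J., Moitra, A., and Mossel, E. (2024). Bypassing the noisy parity barrier: Learning higher-order Markov random fields from dynamics. arXiv:2409.05284.
\item Hamilton, L., Koehler, F., and Moitra, A. (2017). Information theoretic properties of Markov random fields, and their algorithmic applications. {\it NIPS}.
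\item Kahn, J., Linial, N., and Samorodnitsky, A. (1996). Inclusion-exclusion: Exact and approximate. {\it Combinatorica}, 16(4).
\item Kalai, A. T., Mansour, Y., and Verbin, E. (2008). On agnostic boosting and parity learning. {\it STOC}.
\item Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. {\it FOCS}.
\item Kothari, P. K., Lin, A. D., and Manohar, P. (2026). Strongly refuting semirandom linear systems in subexponential time. arXiv:2609.30052.
\item Kothari, P. K. and Livni, R. (2018). Improper learning by refuting. {\it ITCS}.
\item Kushilevitz, E. and Mansour, Y. (1993). Learning decision trees using the Fourier spectrum. {\it SIAM Journal on Computing}, 22(6).
\item Lyubashevsky, V. (2005). The parity problem in the presence of noise, decoding random linear codes, and the subset sum problem. {\it APPROX-RANDOM}.
\item Santha, M. and Vazirani, U. V. (1986). Generating quasi-random sequences from semi-random sources. {\it Journal of Computer and System Sciences}, 33(1).
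\item Santhanam, N. P. and Wainwright, M. J. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. {\it IEEE Transactions on Information Theory}, 58(7).
\item Sherstov, A. A. (2018). Algorithmic polynomials. {\it STOC}.
\item Takabatake, K. and Akaho, S. (2022). Full-span log-linear model and fast learning algorithm. arXiv:2202.08472.
\item Vadhan, S. (2017). On learning vs.\ refutation. {\it COLT}.
\item Vuffray, M., Misra, S., and Lokhov, A. Y. (2020). Efficient learning of discrete graphical models. {\it NeurIPS}.
\item Vuffray, M., Misra, S., Lokhov, A. Y., and Chertkov, M. (2016). Interaction screening: Efficient and sample-optimal learning of Ising models. {\it NIPS}.
\item Wigderson, A. and Yehudayoff, A. (2016). Population recovery and partial identification. {\it Machine Learning}, 102(1).
\end{description}

\end{document}
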